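# On the convergence of iterated marginal cost pricing in networks with multiple user classes and elastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal cost tolls are often sought by iteration: find the user equilibrium, move each link toll towards that link's marginal external cost, and repeat. When user classes differ in value of time, the recognised danger is that this stops at a local optimum. We show that it need not approach any optimum, even when there is only one, and we determine when convergence is guaranteed. Travel times are separable, increasing and convex, demand is elastic and bounded, and step sizes diminish in the usual way. With two classes and affine travel times, every limit point is a marginal cost toll, on any network. Among models with at least two classes, this is the only case with such a guarantee. Any non-affine travel time function and any two distinct values of time give a two link network whose unique optimum repels the iteration. With three classes, the iteration can circle for ever even if travel times are affine. Moreover, for any two distinct values of time and small steps, there are networks with a unique optimum on which the squared amplitudes of the toll oscillations approximately solve any prescribed differential equation on a cube. Finally, we replace damping by a uniform charge per minute. For any number of classes and for travel times including the BPR functions, economic benefit then never falls, and every limit point is a marginal cost equilibrium.

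## 1. Introduction

Road pricing schemes are judged against a first best benchmark, in which every link carries a toll equal to its marginal external cost. That cost depends on the flows, and the flows depend on the tolls, so the benchmark is naturally sought by iteration. Vickrey (1993) and Downs (1993) suggested that tolls could be found by trial and error on the road itself, with no knowledge of demand. For a single user class, Yang *et al.* (2004) proved that such a procedure converges on general networks. Han and Yang (2009) relaxed the step size rule, and Ye *et al.* (2015) allowed for day-to-day adjustment by users.

Appraisal models, however, contain several user classes with different values of time (VOT). Clark *et al.* (2009) showed that the system optimum in time units cannot in general be supported by common money tolls when demand is elastic. The money system optimum (MSO) can be, but its objective is nonconvex (see also Engelson and Lindberg, 2006). Clark *et al.* noted that UK guidance (DfT, 2007) recommends a money benchmark and suggests finding the tolls iteratively, and they warned that the result might be only a local optimum.

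This leaves a prior question: does the iteration converge at all? Zhao and Kockelman (2006) extended trial and error to heterogeneous VOT as a heuristic, and reported convergence in a numerical test. Maheshwari *et al.* (2025) studied the toll update used below in general games. They gave sufficient conditions for convergence and proved local convergence for routing with a single class. Sandholm (2005) obtained convergence in a different setting, where tolls follow the current flows instantly and users adjust slowly. We know of no earlier proof or counterexample for multiple VOT classes that reach equilibrium between toll revisions.

In this paper we settle the question for increasing convex travel times and elastic demand. With at least two classes, convergence is guaranteed exactly when there are two classes and travel times are affine (Proposition 1). The failure is not caused by multiple optima: with a unique optimum, the iteration can approximately reproduce any dynamical system (Proposition 2). This is a road pricing counterpart of the instability of market price adjustment (Scarf, 1960) and of the theorem that excess demand is essentially arbitrary (Sonnenschein, 1973; Mantel, 1974; Debreu, 1974). It differs from the chaos found by Chotibut *et al.* (2020), which comes from large steps in the users' own learning. We also give a simple repair, valid for any number of classes and for BPR travel times (Proposition 3).

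Section 2 defines the iteration and gives an example. Section 3 classifies the convergent cases, Section 4 constructs arbitrary dynamics, and Section 5 gives the repair. Section 6 concludes.

## 2. The Multiple User Class Pricing Problem

Consider a directed network with links $a$ and origin-destination (OD) pairs $w$, each joined by its simple paths. There are $K$ user classes with distinct VOT $\beta_k>0$. A feasible path flow $f$ gives class link flows $v_a^k$ and demands $q_w^k\in[0,\bar q_w^k]$, where the bounds $\bar q_w^k$ are finite. Put

$$v_a=\sum_k v_a^k,\qquad m_a=\sum_k\beta_kv_a^k .$$

Every travel time function $t_a(v_a)$ is *admissible*: non-negative, strictly increasing, convex and twice continuously differentiable on $[0,\infty)$. Each inverse demand function $g_w^k$, in time units, is continuous and strictly decreasing. With $U_k=\sum_w\int_0^{q_w^k}g_w^k$, the economic benefit in money units is

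$$W(f)=\sum_k\beta_kU_k-\sum_a m_at_a(v_a). \tag{1}$$

An MSO maximises $W$. Given common money tolls $\tau$, a flow is a user equilibrium (UE) if each class maximises its surplus $\beta_kU_k-\sum_a(\beta_kt_a+\tau_a)v_a^k$, taking the resulting travel times as fixed. Equivalently, the flow minimises the convex function

$$\sum_a\int_0^{v_a}t_a+\sum_{a,k}\frac{\tau_av_a^k}{\beta_k}-\sum_kU_k . \tag{2}$$

The aggregate link flows and the demands at UE are unique, but the class link flows need not be (Clark *et al.*, 2009).

### 2.1. Marginal cost tolls and the iteration

The marginal external cost of link $a$ is $E_a(f)=m_at_a'(v_a)$. We call $\tau$ a *marginal cost toll* if $\tau=E(f)$ for some UE $f$ at $\tau$. Differentiating (1) shows that these flows are exactly the first order stationary points of $W$ on the feasible set. In particular, every MSO is one of them.

The *marginal cost iteration* is

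$$\tau^{n+1}=\tau^n+s_n\big(E(f^n)-\tau^n\big),\qquad f^n\text{ any UE at }\tau^n, \tag{3}$$

with steps $s_n\in(0,1]$. Its tolls are always bounded. The steps are *standard* if $\sum s_n=\infty$ and $\sum s_n^2<\infty$, as in the method of successive averages. We say that a run *converges* if every limit point of $\tau^n$ is a marginal cost toll. This is a weak requirement, since it accepts local optima.

One may instead average the class flows and charge the external cost of the average, in the manner of Yang *et al.* (2004). For affine travel times this gives (3) exactly. Table 1 summarises the results for (3).

**Table 1.** Convergence with standard steps.

| | Affine travel times | Non-affine travel times |
|---|---|---|
| Two classes | Always converges | Can fail, even with strictly concave $W$ |
| Three or more classes | Can fail | Can fail, even with strictly concave $W$ |

### 2.2. Networks without route choice

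Call the users of one class on one OD pair a *group*, and suppose each group has one path. Let $q$ be the vector of group flows, $\Pi$ the link-group incidence matrix, and $B$ the diagonal matrix of group VOT. At an interior UE, the path tolls $T=\Pi^{\mathsf T}\tau$ satisfy $T=B\big(g(q)-\Pi^{\mathsf T}t(\Pi q)\big)$. For differentiable demand, define $Q=\Pi^{\mathsf T}\operatorname{diag}(t_a')\Pi$ and $\Gamma=\operatorname{diag}(-g')$, and let

$$M=B(Q+\Gamma),\qquad N=QB+\Pi^{\mathsf T}\operatorname{diag}(m_at_a'')\Pi,\qquad H=M+N. \tag{4}$$

Differentiation gives $dT=-M\,dq$, $d(\Pi^{\mathsf T}E)=N\,dq$ and $\nabla^2W=-H$. Near an interior marginal cost toll $T^*$, the linear part of (3) is therefore

$$T-T^*\mapsto(I+s_nJ)(T-T^*),\qquad J=-HM^{-1}.$$

The eigenvalues of $J$ are the numbers $\lambda-1$ with $\det(\lambda M+N)=0$. With one class, $M$ is symmetric and positive definite, so positive definiteness of $H$ makes them all negative. With several classes $M$ is not symmetric, and this argument is lost.

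Adding constants to the inverse demand functions changes none of these matrices. In our examples we always choose the constants so that a stated reference flow $q^*$ is a UE at $\tau^*=E(q^*)$.

### 2.3. An Example

Take two links in series, with BPR-type times $t_1=1+v^4/4$ and $t_2=t_1/5$. Class 1 has $\beta_1=1$ and uses the first link. Class 2 has $\beta_2=2$ and uses both. At $q^*=(1/2,1/2)$ the tolls are $\tau^*=(1.5,\,0.025)$. In the limit $\Gamma=0$,

$$M=\begin{pmatrix}1&1\\2&2.05\end{pmatrix},\qquad H=\begin{pmatrix}6.5&7.5\\7.5&8.75\end{pmatrix}.$$

Here $H$ is positive definite, so $q^*$ is a strict local maximum of $W$. Yet $J$ has trace $8.5$ and determinant $12.5$, so its eigenvalues, about $1.9$ and $6.6$, are both positive. If demand is sufficiently elastic at $q^*$, every nearby toll is driven away from $\tau^*$. Lemma 3 shows that $q^*$ can also be made the only stationary point.

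## 3. Convergence and Non-convergence of the Iteration

### 3.1. Two classes with affine travel times

Let $K=2$ and $t_a=t_a^0+\alpha_av_a$, and let the steps be standard. Put $\langle x,y\rangle=\sum_a\alpha_ax_ay_a$, $\sigma_a^n=\tau_a^n/\alpha_a$ and $\hat\beta=\beta_1+\beta_2$. Then (3) reads $\sigma^{n+1}=\sigma^n+s_n(m^n-\sigma^n)$.

Let iteration $n$ occupy an interval of length $s_n$ on a time axis $u\ge0$. Regard $v^k$, $v$ and $m$ as step functions of $u$. Let $\hat\sigma$ be the step function with values $\sigma^n$, and $\sigma$ their piecewise linear interpolation. Extend these functions to $u<0$ by their initial values. They are all bounded, as is $\sigma'$, and

$$m=\hat\sigma+\sigma'\quad(u>0),\qquad \int_0^\infty|\sigma-\hat\sigma|\,du=O\Big(\sum s_n^2\Big)<\infty. \tag{5}$$

For scalar functions, write $x\gtrsim y$ if $\int_0^u(x-y)$ is bounded below as $u\to\infty$, and $x\approx y$ if it is bounded.

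For a bounded function $h$, define the two-sided average

$$\tilde h(u)=\int_{-\infty}^\infty e^{-2|y|}h(u+y)\,dy .$$

Then $\tilde h'(u)=\int2\operatorname{sgn}(y)e^{-2|y|}h(u+y)\,dy$ and $\tilde h''=4(\tilde h-h)$. The kernels decay exponentially and are even or odd. Shifting the variable of integration therefore gives, for bounded $x$ and $h$,

$$\langle x,\tilde h''\rangle\approx\langle\tilde x'',h\rangle,\qquad\langle x,\tilde h'\rangle\approx-\langle\tilde x',h\rangle,\qquad\langle h,\tilde h'\rangle\approx0. \tag{6}$$

Put $V=\tilde v$ and $S=\tilde\sigma$. The next proof averages a convexity inequality over both past and future, a device due to Zames and Falb (1968). The two classes receive different weights.

**Lemma 1.** *We have $\langle\sigma',S'\rangle\gtrsim\hat\beta\langle v,\sigma'\rangle\gtrsim|\sigma'|^2$.*

*Proof.* Let $Z(\tau)$ be the minimum of (2). Evaluating (2) at $f^n$ with tolls $\tau^{n+1}$ gives

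$$Z(\tau^{n+1})-Z(\tau^n)\le s_n\Big\langle\sum_kv^k/\beta_k,\ \sigma'\Big\rangle$$

on the $n$th interval. The left side has bounded partial sums. With two classes, $\beta_1\beta_2\sum_kv^k/\beta_k=\hat\beta v-m$, so $\langle\hat\beta v-m,\sigma'\rangle\gtrsim0$. By (5), $\langle m,\sigma'\rangle\approx\langle\sigma,\sigma'\rangle+|\sigma'|^2\approx|\sigma'|^2$. This proves the second inequality.

For the first, let $\phi_k(p)$ be the maximum of $\beta_kU_k-\beta_k\sum_at_a^0v_a^k-\langle p,v^k\rangle$ over the feasible flows of class $k$. The UE flow attains it at $p_k=\beta_kv+\hat\sigma$. Hence, for all $u$ and $y$,

$$\langle v^k(u),\,p_k(u+y)-p_k(u)\rangle\ge\phi_k(p_k(u))-\phi_k(p_k(u+y)).$$

Integrate over $y$ against the probability density $(1+b_k\operatorname{sgn}y)e^{-2|y|}$, where $|b_k|\le1$. This turns $h(u+y)-h(u)$ into $(\tilde h''+2b_k\tilde h')/4$. The right side thus becomes the derivative of a bounded function. Replacing $\hat\sigma$ by $\sigma$, as (5) allows, we obtain

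$$\big\langle v^k,\ (\beta_kV+S)''+2b_k(\beta_kV+S)'\big\rangle\gtrsim0. \tag{7}$$

Choose $b_2=-b_1=(\beta_2-\beta_1)/\hat\beta$. Then

$$\sum_kb_kv^k=\frac{2m}{\hat\beta}-v,\qquad\sum_kb_k\beta_kv^k=m-\frac{2\beta_1\beta_2}{\hat\beta}v .$$

Adding (7) over the two classes gives

$$\langle m,V''+2V'\rangle+\langle v,S''-2S'\rangle+\frac4{\hat\beta}\langle m,S'\rangle-\frac{4\beta_1\beta_2}{\hat\beta}\langle v,V'\rangle\gtrsim0 .$$

By (5) we may replace $m$ by $\sigma+\sigma'$, whose average is $S+S'$. By (6),

$$\langle m,V''+2V'\rangle\approx\langle v,S'''-S''-2S'\rangle,\qquad\langle m,S'\rangle\approx\langle\sigma',S'\rangle,\qquad\langle v,V'\rangle\approx0 .$$

Since $S'''-4S'=-4\sigma'$, what remains is $-4\langle v,\sigma'\rangle+(4/\hat\beta)\langle\sigma',S'\rangle\gtrsim0$. □

**Lemma 2.** *With two classes, affine travel times and standard steps, every run of (3) converges, on any network.*

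*Proof.* Lemma 1 gives $\langle\sigma',S'-\sigma'\rangle\gtrsim0$. Substituting $\sigma'=S'-S'''/4$ and integrating by parts,

$$\langle\sigma',S'-\sigma'\rangle\approx-\tfrac14|S''|^2-\tfrac1{16}|S'''|^2 .$$

So $S''$ and $S'''$ are square integrable on $[0,\infty)$. The oscillation of $S'$ over an interval of any fixed length therefore tends to zero. As $S$ is bounded, this forces $S'\to0$. It follows that $\int_u^{u+1}|\sigma'|\to0$.

Suppose that $\tau^n\to\tau^*$ along a subsequence. For each such $n$, take the unit time interval starting at iteration $n$, and choose an iteration $n'$ meeting it at which $|\sigma'|$ is least. Then $\tau^{n'}\to\tau^*$ and $E(f^{n'})-\tau^{n'}\to0$. Any limit point of $f^{n'}$ is a UE at $\tau^*$ with external cost $\tau^*$. □

### 3.2. Non-affine travel times

From now on, write $\delta=(\beta_1-\beta_2)^2/(\beta_1\beta_2)>0$.

**Lemma 3.** *Let $\beta_1\ne\beta_2$, and let $t$ be admissible and not affine. There is a network of two links in series, with travel times that are positive multiples of $t$, on which $W$ is strictly concave and the unique marginal cost toll $\tau^*$ has the following properties.*

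*(a) Whatever the steps, $\tau^n\to\tau^*$ only if $\tau^n=\tau^*$ for some $n$.*

*(b) If $\tau^0\neq\tau^*$ and the steps are standard and sufficiently small, then $\tau^n$ eventually stays outside a fixed neighbourhood of $\tau^*$.*

*Proof.* Class 1 uses the first link, which has time $t$. Class 2 uses both links. Choose positive $q_1^*,q_2^*$ whose sum $v^*$ has $t''(v^*)>0$. Let $a=t'(v^*)$, and let $b$ be the slope of the second link at $q_2^*$. Scaling that link gives $b$ any positive value. Put

$$e_1=\frac{(\beta_1q_1^*+\beta_2q_2^*)\,t''(v^*)}{a}>0,\qquad e_2=\frac{\beta_2q_2^*\,t''(q_2^*)}{t'(q_2^*)}\ge0,$$

and let $X=2+e_1/\beta_1$ and $Y=2+e_2/\beta_2$. For $\Gamma=0$, (4) gives

$$M=B\begin{pmatrix}a&a\\a&a+b\end{pmatrix},\qquad H=\begin{pmatrix}(2\beta_1+e_1)a&(\beta_1+\beta_2+e_1)a\\(\beta_1+\beta_2+e_1)a&(2\beta_2+e_1)a+(2\beta_2+e_2)b\end{pmatrix}.$$

Consequently

$$\det J=\frac{\det H}{\det M}=XY-\frac{\delta a}{b},\qquad\operatorname{tr}J=\frac{\delta a}{b}-X-Y .$$

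Since $X>2$ and $Y\ge2$, we can choose $b$ with $X+Y<\delta a/b<XY$. Then $H$ is positive definite, and both eigenvalues of $J$ have positive real part. The same holds for $\Gamma=\gamma I$ with $\gamma>0$ small.

Choose smooth inverse demands with $-g_k'\ge\gamma$ everywhere, equality at $q_k^*$, and $-g_k'\ge L$ outside a small interval around $q_k^*$. If both flows lie in their intervals, $H$ is positive definite by continuity. Otherwise the diagonal entries of $H$ are positive with product at least $\beta_1\beta_2\gamma L$, while the off-diagonal entry is bounded independently of $L$. For large $L$, therefore, $W$ is strictly concave and $\tau^*$ is unique.

Path tolls and link tolls determine each other here. There is an inner product and a $c>0$ with $\langle x,Jx\rangle\ge c|x|^2$. Hence there is $r>0$ such that, for any step size,

$$|\tau^{n+1}-\tau^*|^2\ge(1+cs_n)|\tau^n-\tau^*|^2\quad\text{whenever }|\tau^n-\tau^*|\le2r .$$

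This proves (a). In (b), take the steps so small that each moves the tolls by less than $r$. The run then never hits $\tau^*$. It leaves the ball of radius $2r$ because $\sum s_n=\infty$, and it cannot afterwards enter the ball of radius $r$. □

Averaging flows in place of tolls does not help. Its linear part is $-M^{-1}H$, which is similar to $J$, so the same argument applies.

### 3.3. Three classes with affine travel times

**Lemma 4.** *There is a network with three links in series, three classes, affine travel times of slope 1 and linear demand, with the following property. For any standard steps, there is a non-empty open set of starting tolls from which no limit point of (3) is a marginal cost toll.*

*Proof.* Let the VOT be $16$, $4$ and $1$, and let the classes use links $\{1,2\}$, $\{1,2,3\}$ and $\{2,3\}$ respectively. Then $\Pi$ is invertible, and

$$Q=\begin{pmatrix}2&2&1\\2&3&2\\1&2&2\end{pmatrix}.$$

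Take $\Gamma=\gamma I$ and any interior reference flow. The matrix $B^{-1}(\lambda M+N)$ has entries $Q_{ij}(\lambda+\beta_j/\beta_i)$, with $\gamma\lambda$ added on the diagonal. Its determinant is

$$(\lambda+1)^3+7\gamma(\lambda+1)^2\lambda+7\gamma^2(\lambda+1)\lambda^2+\gamma^3\lambda^3-\tfrac{63}{16}(\lambda+1)\lambda-\tfrac{513}{16}\gamma\lambda^2 .$$

Put $\lambda=1+\mu$ and multiply by 16. The eigenvalues of $J$ are the roots of $a_3\mu^3+a_2\mu^2+a_1\mu+a_0$, where

$$\begin{aligned}a_3&=16+112\gamma+112\gamma^2+16\gamma^3,&a_2&=33+47\gamma+448\gamma^2+48\gamma^3,\\a_1&=3-130\gamma+560\gamma^2+48\gamma^3,&a_0&=2-65\gamma+224\gamma^2+16\gamma^3 .\end{aligned}$$

On $[0,1/36]$ the coefficients $a_0,a_2,a_3$ are positive. The quantity $a_1a_2-a_0a_3$ is positive at $\gamma=0$. It is negative at $\gamma=1/36$, where $a_1<0$. Fix a $\gamma$ at which it vanishes. The cubic is then $(a_3\mu+a_2)(\mu^2+\omega^2)$, with $\omega^2=a_0/a_2>0$.

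Near $\tau^*$ the iteration is exactly linear, and $\tau^*$ is the only marginal cost toll there. Each step multiplies the oscillating component of $\tau-\tau^*$ by $1+\mathrm i\omega s_n$, and the remaining component by $1-s_na_2/a_3$. Both sequences of partial products are bounded, and the first has modulus at least 1. A run that starts close enough to $\tau^*$, with a non-zero oscillating component, therefore stays nearby and remains bounded away from $\tau^*$. □

These lemmas give the classification.

**Proposition 1.** *Let $K\ge2$, and let $\mathcal T$ be a non-empty family of admissible travel time functions closed under multiplication by positive constants. The following are equivalent.*

*(i) Every run of (3) with standard steps converges, on every network with $K$ classes and travel times in $\mathcal T$, for all VOT and demand functions.*

*(ii) $K=2$ and every function in $\mathcal T$ is affine.*

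*Proof.* Lemma 2 shows that (ii) implies (i). If $\mathcal T$ contains a non-affine function, Lemma 3 contradicts (i). If all its members are affine and $K\ge3$, Lemma 4 does so. Any further classes can be given zero demand. □

## 4. Arbitrary Dynamics with a Unique Optimum

We now fix any $\beta_1\ne\beta_2$ and ask what the iteration can do when it fails. We build $d$ roads on which the tolls oscillate, and couple them by a small amount of through traffic. The demand functions of that traffic will control the amplitudes. We use the classical method of averaging (Sanders *et al.*, 2007). We also build a vector field from functions of one linear form, as is done for neural networks (Funahashi and Nakamura, 1993).

### 4.1. An oscillating road

Let $\lambda=1+\nu+\mathrm i\omega$, with $0<\omega<1$ and $|\nu|$ small. Define $r$ and $c$ by

$$c=|\lambda|^2(2r+r^2),\qquad\delta=(1+r)(2+c)-2+2(1+\nu)(2r+r^2). \tag{8}$$

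After substituting for $c$, the last expression increases from 0 to $\infty$ with $r$. So there is a unique solution $r>0$, it is smooth in $\nu$, and $c>r$. Let $h$ be the value of $r/(8c)$ at $\nu=0$.

A *road* consists of a *shared* stretch followed by a *private* stretch. Its local class 1 users travel the shared stretch, and its local class 2 users travel both. Both demands are bounded by 2.

- The shared stretch consists of affine links of total slope 1.
- The private stretch consists of affine links of total slope $r/4$, and one further link. That link has an admissible time $t$ with $t'(q)=(c-r/4)(1-1/q)$ on $[1+h,1+3h]$.
- The inverse demands have slopes $g_1'=-r$ and
$$g_2'(q)=\min\{2t'(q)+qt''(q)-r/2-c,\ -r/4\}.$$

The reference flow is $(1,1+2h)$. The *window* is the set of deviations $z$ from it with $|z_1|,|z_2|\le h$. In the window, $t'+qt''=c-r/4$ and $t'<r/2$, so $g_2'=t'-3r/4$. The matrices (4) are therefore constant there:

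$$M=\begin{pmatrix}\beta_1(1+r)&\beta_1\\\beta_2&\beta_2(1+r)\end{pmatrix},\qquad N=\begin{pmatrix}\beta_1&\beta_2\\\beta_1&\beta_2(1+c)\end{pmatrix}.$$

By (8),

$$\frac{\det(xM+N)}{\beta_1\beta_2}=(2r+r^2)x^2+\big((1+r)(2+c)-2-\delta\big)x+c=(2r+r^2)(x-\lambda)(x-\bar\lambda). \tag{9}$$

Taking $x=1$ shows that $H$ is positive definite. Outside the window only $H_{22}$ changes, and the choice of $g_2'$ ensures that it does not decrease.

Let $Z=\lambda M+N$. Choose complex vectors $e,\psi$, smooth in $\nu$, with

$$Ze=0,\qquad\psi^{\mathsf T}Z=0,\qquad\psi^{\mathsf T}Me=-2 .$$

This is possible because $\lambda$ is a simple root of (9). Scale $e$ so that $\operatorname{Re}(\xi e)$ is strictly inside the window for all complex $|\xi|\le2$. Since $\psi^{\mathsf T}M\bar e=0$, every real vector $T$ satisfies

$$-M^{-1}T=\operatorname{Re}(\xi e),\qquad\text{where }\xi=\psi^{\mathsf T}T. \tag{10}$$

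The affine links are of two *types*. For each type we define a vector $u$, recording which local groups use the link, and a number $\zeta$:

$$\text{shared: }u=(1,1),\ \ \zeta=-\beta_2(\lambda r+c);\qquad\text{private: }u=(0,1),\ \ \zeta=\beta_2(\lambda+1).$$

Put $\ell=e_2\zeta/\lambda$ and $\rho=\operatorname{Re}(\psi_2\zeta/\bar\ell)$. Below, a dot denotes the bilinear product, without conjugation.

**Lemma 5.** *For either type, $u\cdot(\beta_2I+B/\lambda)e=\ell\neq0$ and $u\cdot(\lambda B+\beta_2I)\psi=\psi_2\zeta$. When $\nu=0$, the two types have different values of $\rho$.*

*Proof.* The second row of $Ze=0$ and the second column of $\psi^{\mathsf T}Z=0$ give

$$(\lambda\beta_2I+B)e=e_2\big(-Z_{22},\,\beta_2(\lambda+1)\big),\qquad(\lambda B+\beta_2I)\psi=\psi_2\big(-Z_{22},\,\beta_2(\lambda+1)\big).$$

Since $Z_{22}=\beta_2(\lambda(1+r)+1+c)$, the two identities follow. Also $e_2\ne0$, because $Z_{11}\ne0$.

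Let $\nu=0$. The adjugate of $Z$ is $k\,e\psi^{\mathsf T}$ for some scalar $k$. Differentiating (9) at $x=\lambda$ gives $2\mathrm i\omega\det M=k\,\psi^{\mathsf T}Me=-2k$. The $(2,2)$ entry of the adjugate then gives $e_2\psi_2=\mathrm iZ_{11}/(\omega\det M)$. Therefore

$$\rho=\frac{\operatorname{Re}(e_2\psi_2\zeta^2/\lambda)}{|\ell|^2}=-C\sin\big(\arg Z_{11}-\arg\lambda+\arg\zeta^2\big),$$

where $C>0$ does not depend on the type. The arguments of $Z_{11}$, $\lambda r+c$ and $\lambda+1$ all lie in $(0,\arg\lambda)$, and $\arg\lambda<\pi/4$. So the angle lies in $(-\pi/4,\pi/2)$, where the sine is injective. Finally, $\arg(\lambda r+c)\ne\arg(\lambda+1)$ because $c>r$. □

### 4.2. Through traffic

Take $d$ roads, with $\lambda_j=1+\varepsilon\nu_j+\mathrm i\omega_j$ and rationally independent $\omega_j\in(0,1)$. Add finitely many *through groups* $i$ of class 2, each with its own OD pair.

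The designated path of group $i$ uses one affine link on each road $j$, called its segment. It passes from road $j$ to road $j+1$ by an affine connector of its own. The segment has slope $a_{ij}>0$ and may be of either type; we write $u_{ij},\zeta_{ij},\ell_{ij}$ for the corresponding quantities. Segments of different groups are disjoint, and their slopes are small enough to fit within the totals of Section 4.1. Each segment is followed on its road by a link with a large free-flow time $L_0$. Further affine links, including these, make up the remaining slope.

If the money cost of its path differs from the reference value by $p$, the flow of group $i$ differs from its reference value by $\varepsilon D_i(p)$. Here $D_i$ is a polynomial with $D_i(0)=0$ and $D_i'<0$ on $[-\bar p,\bar p]$, where

$$\bar p=1+2\max_i\sum_ja_{ij}|\ell_{ij}|,$$

evaluated at $\varepsilon=0$. The reference flow is $-\varepsilon D_i(\bar p)>0$. Inverting this relation on $[-\bar p,\bar p]$ defines the group's inverse demand function and its demand bound.

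Let $T_j\in\mathbb R^2$ be the deviation of the two local path tolls on road $j$ from their values at $\tau^*$, and put $\xi_j=\psi_j^{\mathsf T}T_j$. Below, $O(\cdot)$ refers to $\varepsilon\to0$, with the $a_{ij}$, $D_i$ and $\nu_j$ fixed.

**Lemma 6.** *For small $\varepsilon$, and then large $L_0$, the only marginal cost toll is $\tau^*$. There is an open set of starting tolls, on which $\xi$ takes every value with all $|\xi_j|<2$, such that the following holds for as long as all $|\xi_j^n|\le2$:*

$$\frac{\xi_j^{n+1}-\xi_j^n}{s_n}=(\mathrm i\omega_j+\varepsilon\nu_j)\xi_j^n+\varepsilon\sum_ia_{ij}\psi_{j2}\zeta_{ij}\,D_i\Big(\sum_{j'}a_{ij'}\operatorname{Re}(\ell_{ij'}\xi_{j'}^n)\Big)+O(\varepsilon^2). \tag{11}$$

*The coefficients $\psi,\zeta,\ell$ in (11) may be evaluated at $\varepsilon=0$.*

*Proof.* Local users have only one path, since connectors lead to later roads. A through user who leaves the designated path must take a link of free-flow time $L_0$. The external costs are non-negative and bounded independently of $L_0$, and the same will be true of our starting tolls. So, for large $L_0$, only designated paths are used, both during the iteration and at any marginal cost toll.

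On the designated paths, the $2\times2$ block of $H$ belonging to each road dominates a fixed positive definite matrix. The diagonal entries of the through groups are at least a constant times $1/\varepsilon$, and all remaining entries are bounded. Hence $W$ is strictly concave on these paths for small $\varepsilon$, and $\tau^*$ is unique.

Let $z_j$ and $y_i$ be the deviations of the local and through flows, and $\theta_i$ the deviation of the path toll of group $i$. Let $o_i$ be the total slope of its path, and put $x_j=\sum_ia_{ij}u_{ij}y_i$. Within the windows and price ranges, the UE conditions are exactly

$$T_j=-M_jz_j-Bx_j,\qquad y_i=\varepsilon D_i\Big(\theta_i+\beta_2\sum_ja_{ij}u_{ij}\cdot z_j+\beta_2o_iy_i\Big). \tag{12}$$

Write $\dot T$ for $(T^{n+1}-T^n)/s_n$, and likewise for other variables. The update (3) is

$$\dot T_j=N_jz_j+\beta_2x_j-T_j,\qquad\dot\theta_i=\sum_ja_{ij}u_{ij}\cdot Bz_j+\beta_2o_iy_i-\theta_i. \tag{13}$$

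Define

$$\theta_i^\circ=\sum_ja_{ij}\operatorname{Re}(u_{ij}\cdot Be_j\,\xi_j/\lambda_j).$$

Suppose that all $|\xi_j|\le2$ and $|\theta_i-\theta_i^\circ|\le1/4$. After eliminating $z$, the second equation in (12) is a contraction for small $\varepsilon$. By (10), its solution has $y=O(\varepsilon)$ and $z_j=\operatorname{Re}(\xi_je_j)+O(\varepsilon)$. By Lemma 5, the argument of $D_i$ is

$$\sum_ja_{ij}\operatorname{Re}(\ell_{ij}\xi_j)+\theta_i-\theta_i^\circ+O(\varepsilon). \tag{14}$$

The solution lies within the windows and price ranges, so it is the UE.

Since $\psi_j^{\mathsf T}N_j=-\lambda_j\psi_j^{\mathsf T}M_j$, equations (12) and (13), with Lemma 5, give

$$\dot\xi_j=(\lambda_j-1)\xi_j+\psi_j^{\mathsf T}(\lambda_jB+\beta_2I)x_j=(\lambda_j-1)\xi_j+\sum_ia_{ij}\psi_{j2}\zeta_{ij}\,y_i. \tag{15}$$

It follows that $\dot\theta-\dot\theta^\circ=-(\theta-\theta^\circ)+O(\varepsilon)$. Thus $\theta-\theta^\circ$ remains $O(\varepsilon)$ if it starts below $\varepsilon$. Substituting (12) and (14) into (15) proves (11). Evaluating the coefficients at $\varepsilon=0$ changes it by $O(\varepsilon^2)$.

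For the starting set, take the positive tolls, below a fixed large bound, with all $|\xi_j|<2$ and $|\theta_i-\theta_i^\circ|<\varepsilon$. To realise a given $\xi$, charge the external costs of the flow with $z_j=\operatorname{Re}(\xi_je_j/\lambda_j)$ and $y=0$. These tolls are positive. They have $T_j=N_jz_j=-M_j\operatorname{Re}(\xi_je_j)$ and $\theta=\theta^\circ$, as required. □

We can now prescribe the motion of the squared amplitudes $|\xi_j|^2$.

**Proposition 2.** *Let $\beta_1\ne\beta_2$, let $F:[1,2]^d\to\mathbb R^d$ be continuous, and let $\eta>0$. There exist*

- *a two-class network with these VOT, admissible travel times and a unique marginal cost toll $\tau^*$;*
- *complex linear forms $\xi_1,\dots,\xi_d$ in $\tau-\tau^*$;*
- *an open set of starting tolls on which $\xi$ takes every value with all $|\xi_j|<2$;*
- *a number $\varepsilon>0$,*

*with the following property. For every run of (3) from this set with all $s_n\le\varepsilon^2$, there are vectors $R^n\in\mathbb R^d$ such that*

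$$\big|R_j^n-|\xi_j^n|^2\big|\le\eta,\qquad\big|R^{n+1}-R^n-\varepsilon s_nF(R^n)\big|\le\eta\,\varepsilon s_n .$$

*The first bound holds at $n=0$, and both hold for as long as $R^n$ remains in $[1,2]^d$.*

*Proof.* Apply the Weierstrass theorem to each $F_j/R_j$. This gives a polynomial field $\hat F$ within $\eta/2$ of $F$, with $\hat F_j$ divisible by $R_j$.

By (11), the first order rate of change of $|\xi_j|^2$ is $\varepsilon G_j+O(\varepsilon^2)$, where $G_j$ is a real polynomial in $\xi$ and $\bar\xi$. Let $\operatorname{Av}$ denote the average over all phases of $\xi$, at fixed $R_j=|\xi_j|^2$. We shall choose the through groups so that $\operatorname{Av}G_j=\hat F_j(R)$. At first we ignore the requirement $D_i'<0$.

Fix a type on each road, and write $X_j=\operatorname{Re}(\ell_j\xi_j)$. Let $P(X)$ be a homogeneous polynomial of degree $2k\geq 2$. The powers $(a\cdot X)^{2k}$, with $a$ in any non-empty open set, span all such polynomials. Indeed, a linear functional annihilating them gives a polynomial in $a$ that vanishes on an open set. We can therefore write

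$$P(X)=\sum_i\Phi_i(a_i\cdot X),$$

with positive vectors $a_i$ and monomials $\Phi_i$ of degree $2k$. By homogeneity, the $a_i$ can be made as small as necessary. Introduce through groups of the chosen types, with slopes $a_i$ and $D_i=\Phi_i'$. They contribute

$$2\operatorname{Re}(\bar\xi_j\psi_{j2}\zeta_j)\,\partial_jP(X)$$

to $G_j$. Now

$$\bar\xi_j\psi_{j2}\zeta_j=(\psi_{j2}\zeta_j/\bar\ell_j)\big(X_j-\mathrm i\operatorname{Im}(\ell_j\xi_j)\big).$$

Reflecting the phase of $\ell_j\xi_j$ fixes $X$ and reverses the imaginary part. The average contribution is therefore

$$2\rho_j\operatorname{Av}(X_j\,\partial_jP). \tag{16}$$

For a non-zero multi-index $\mu$, let $P$ be the multiple of $\prod_jX_j^{2\mu_j}$ whose average is $R^\mu$. Then (16) equals $4\rho_j\mu_jR^\mu$. Repeat the construction with the opposite sign, changing the type on one road $j$ only. The two contributions cancel in every other coordinate. In coordinate $j$ they leave

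$$\pm4(\rho_j^{\rm shared}-\rho_j^{\rm private})\,\mu_jR^\mu .$$

By Lemma 5 this is non-zero whenever $\mu_j\ge1$. Taking linear combinations, we obtain $\hat F$.

To make demand decreasing, replace each $D_i(p)$ by $\Phi_i'(p)-Lp$, with $L$ large. This adds the quadratic $-L(a_i\cdot X)^2/2$ to the relevant $P$. Its cross terms average to zero in (16), so it adds only a constant multiple of $R_j$ to $\operatorname{Av}G_j$. The parameter $\nu_j$ contributes $2\nu_jR_j$, and we choose it to cancel these additions. Thus $\operatorname{Av}G_j=\hat F_j$, and Lemma 6 applies.

It remains to remove the terms that average to zero. The difference $G_j-\operatorname{Av}G_j$ is a combination of monomials $\xi^\mu\bar\xi^{\mu'}$ with $\mu\ne\mu'$. Differentiation along the rotation $\dot\xi_j=\mathrm i\omega_j\xi_j$ multiplies such a monomial by $\mathrm i(\mu-\mu')\cdot\omega$, which is non-zero. So this difference is the derivative along the rotation of a real polynomial $\chi_j$. Define

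$$R_j^n=|\xi_j^n|^2-\varepsilon\chi_j(\xi^n).$$

By (11) and Taylor's theorem,

$$R^{n+1}-R^n=\varepsilon s_n\hat F(R^n)+O(\varepsilon^2s_n+s_n^2).$$

For $s_n\le\varepsilon^2$ and small $\varepsilon$, both stated bounds follow. If $R^n\in[1,2]^d$, then $|\xi_j^{n+1}|^2\le2+O(\varepsilon)$, so Lemma 6 continues to apply. □

If $F$ points strictly into the cube on its boundary, and $\eta$ and $\varepsilon$ are small, a run starting in the cube never leaves it. If $F$ is Lipschitz, Gronwall's inequality shows that any solution of $\dot R=F(R)$ inside the open cube is followed to any accuracy over any given finite time. One may take, for example, a rescaled Lorenz system.

The oscillations do not shrink as $\eta\to0$. The local flows deviate from the optimum by $\operatorname{Re}(\xi_je_j)+O(\varepsilon)$, and the limiting vectors $e_j$ are independent of $F$ and $\eta$.

## 5. An Iteration that Converges

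Smaller steps cannot cure these failures, but a different form of charge can. Given the current flow $f^n$, let the charge on link $a$ in the next round be

$$C_a^n(v_a)=E_a(f^n)+\kappa\big(t_a(v_a)-t_a(v_a^n)\big), \tag{17}$$

and let $f^{n+1}$ be any UE under these charges. There is no damping.

Equation (17) is a flat toll, possibly negative, plus a uniform charge of $\kappa$ per minute. In an assignment model, each round is an ordinary run of (2), with VOT $\beta_k+\kappa$ and unchanged money benefits $\beta_kU_k$. Setting the charge requires the travel time functions, VOT and class flows, but not the demand functions. Charges proportional to travel time are familiar (see, for example, Brown and Marden, 2019). Here the charge acts as a proximal term in the sense of Rockafellar (1976).

Let $\beta_{\max}$ be the largest VOT. We require a constant $\kappa_0\geq0$ such that, for every link and all feasible link flows $x,y$,

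$$\beta_{\max}\,x\,\big[t_a(y)-t_a(x)-t_a'(x)(y-x)\big]\le\kappa_0\,\big(t_a(y)-t_a(x)\big)(y-x). \tag{18}$$

By Taylor's theorem, such a constant exists whenever every $t_a'(0)>0$. For polynomials of degree at most $D$ with non-negative coefficients, $\kappa_0=(D-1)\beta_{\max}$ suffices. To see this, take $t=v^j$ and $y=rx$, and divide by $x^{j+1}(r-1)^2$. The claim reduces to

$$\sum_{i=0}^{j-2}(j-1-i)r^i\le(j-1)\sum_{i=0}^{j-1}r^i .$$

For quartic BPR functions, therefore, $\kappa_0=3\beta_{\max}$ suffices.

**Proposition 3.** *Suppose that (18) holds and $\kappa>\kappa_0$. On any network, with any number of classes and any feasible $f^0$, the benefit $W(f^n)$ never decreases. Every limit point $f^*$ of $f^n$ is a UE at the flat toll $E(f^*)$. If the marginal cost toll is unique, the charges paid converge to it and $W(f^n)$ converges to the MSO value.*

*Proof.* Write $\Delta$ for the change from $f^n$ to $f^{n+1}$. Fix the travel times and charges at their values in round $n+1$. At these prices $f^{n+1}$ maximises total surplus, and $f^n$ falls short of it by

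$$G_n=\sum_k\beta_k\Delta U_k-\sum_a\big[t_a(v_a^{n+1})\Delta m_a+C_a^n(v_a^{n+1})\Delta v_a\big]\ge0 .$$

Substitute this into (1). Using (17), convexity, $m_a^n\le\beta_{\max}v_a^n$ and (18), we obtain

$$\begin{aligned}\Delta W&=G_n+\sum_a\Big[\kappa\,\Delta t_a\Delta v_a-m_a^n\big(\Delta t_a-t_a'(v_a^n)\Delta v_a\big)\Big]\\&\ge G_n+(\kappa-\kappa_0)\sum_a\Delta t_a\Delta v_a\ \ge\ 0 .\end{aligned}$$

Since $W$ is bounded, $G_n\to0$ and $\Delta v\to0$. In particular, the charges paid differ from $E(f^n)$ by an amount tending to zero.

Along a subsequence with $f^n\to f^*$, the times and charges tend to $t(v^*)$ and $E(f^*)$. The shortfall is continuous in the flow and the prices, so it is zero at $f^*$. Thus $f^*$ is a UE at $E(f^*)$.

If the marginal cost toll is unique, all limit points of the charges equal it. Every UE at that toll has the same aggregate flows, and hence the same total surplus and revenue. Their sum is $W$, and one such UE is an MSO. □

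Started from the untolled equilibrium, this procedure therefore never does worse than having no tolls.

## 6. Conclusions and Further Work

With several values of time, multiple optima are not the only obstacle to a first best benchmark. The marginal cost iteration is guaranteed to converge for two classes and affine travel times, as in the two link example of Clark *et al.* (2009), but the guarantee survives neither curvature nor a third class. Experience with such examples is therefore an unsafe guide to larger models. Even with a unique optimum and arbitrarily close VOT, the iteration can be repelled from the optimum or can follow essentially arbitrary dynamics. For BPR travel times, a sufficiently large charge per minute restores convergence to marginal cost equilibria, although it does not select the global optimum when there are several.

These results concern what can be guaranteed, and do not show how often the iteration fails in calibrated models. The example of Section 2.3 needs very elastic demand near the optimum, as would arise from a close, uncongested substitute. The constructions of Lemma 4 and Section 4 use specially chosen parameters. A natural next step is to find checkable conditions on elasticities and on the spread of VOT under which the unmodified iteration converges.

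## References

Brown, P. N. and Marden, J. R. (2019) Can taxes improve congestion on all networks? arXiv:1911.10181.

Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2020) The route to chaos in routing games: when is price of anarchy too optimistic? *Advances in Neural Information Processing Systems* 33.

Clark, A., Sumalee, A., Shepherd, S. and Connors, R. (2009) On the existence and uniqueness of first best tolls in networks with multiple user classes and elastic demand. *Transportmetrica* 5, 141–157.

Debreu, G. (1974) Excess demand functions. *Journal of Mathematical Economics* 1, 15–21.

DfT (2007) Modelling Road Pricing: Annex B. TAG Unit 3.12.2. As described in Clark *et al.* (2009).

Downs, A. (1993) Implementing peak-hour road pricing at full scale: finding solutions to practical problems. *TR News* 167, 7–9.

Engelson, L. and Lindberg, P. O. (2006) Congestion pricing of road networks with users having different time values. *Mathematical and Computational Models for Congestion Charging*, edited by S. Lawphongpanich, D. Hearn and M. Smith. Springer.

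Funahashi, K. and Nakamura, Y. (1993) Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 801–806.

Han, D. and Yang, H. (2009) Congestion pricing in the absence of demand functions. *Transportation Research Part E* 45, 159–171.

Maheshwari, C., Kulkarni, K., Wu, M. and Sastry, S. (2025) Adaptive incentive design with learning agents. arXiv:2405.16716.

Mantel, R. R. (1974) On the characterization of aggregate excess demand. *Journal of Economic Theory* 7, 348–353.

Rockafellar, R. T. (1976) Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14, 877–898.

Sanders, J. A., Verhulst, F. and Murdock, J. (2007) *Averaging Methods in Nonlinear Dynamical Systems*. Second edition. Springer.

Sandholm, W. H. (2005) Negative externalities and evolutionary implementation. *Review of Economic Studies* 72, 885–915.

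Scarf, H. (1960) Some examples of global instability of the competitive equilibrium. *International Economic Review* 1, 157–172.

Sonnenschein, H. (1973) Do Walras' identity and continuity characterize the class of community excess demand functions? *Journal of Economic Theory* 6, 345–354.

Vickrey, W. (1993) Principles and applications of congestion pricing. *TR News* 167, 4–5.

Yang, H., Meng, Q. and Lee, D.-H. (2004) Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions. *Transportation Research Part B* 38, 477–493.

Ye, H., Yang, H. and Tan, Z. (2015) Learning marginal-cost pricing via a trial-and-error procedure with day-to-day flow dynamics. *Transportation Research Part B* 81, 794–807.

Zames, G. and Falb, P. L. (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6, 89–108.

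Zhao, Y. and Kockelman, K. M. (2006) On-line marginal-cost pricing across networks: incorporating heterogeneous users and stochastic equilibria. *Transportation Research Part B* 40, 424–435.
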